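# A Short Proof of the Existence of a Fully Polynomial-Time Approximation Scheme for 2-Clustering with a Given Center in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A finite set of points of Euclidean space is to be split into two clusters of prescribed sizes so that the total squared distance from the points to the cluster centers is minimal. One center is the origin, and the other is the centroid of its cluster. Kel'manov and Khandeev proved that this problem has a fully polynomial-time approximation scheme in every fixed dimension. A short self-contained proof of their result is given. Their family of adaptive grids is replaced by a single grid of directions, whose accuracy follows from Bessel's inequality. For $N$ points in fixed dimension $q$, the running time also drops from $O(N^2(1/\varepsilon)^{q/2})$ to $O(N(1/\varepsilon)^{(q-1)/2})$.

**Keywords:** 2-clustering, given center, sum of squared distances, fixed dimension, Bessel's inequality, FPTAS.

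## INTRODUCTION

This paper concerns Minimum Sum-of-Squares 2-Clustering with a Given Center. Its aim is a simpler proof of the main result of Kel'manov and Khandeev [1], which is a fully polynomial-time approximation scheme (FPTAS) for this problem in fixed dimension.

The problem arises when noisy observations of an unknown vector have to be separated from observations of pure noise [2]. It is strongly NP-hard [2, 3], and it has no FPTAS in unrestricted dimension unless P = NP [1].

A good approximation of the optimal centroid yields a good partition. The difficulty is that the required precision depends on the unknown optimal value, which may be arbitrarily small compared with the lengths of the input vectors. For this reason, the proof in [1] first locates the centroid roughly, then estimates the optimal value, and only then chooses a grid.

We show that these preparations can be omitted. We search over linear combinations of the input points and place the grid on the *coefficient vectors*. An angular error $\theta$ in the coefficients multiplies the objective function by at most $1/\cos^2\theta$, whatever the optimal value is. Hence one uniform grid of directions suffices.

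## 1. PROBLEM FORMULATION, KNOWN AND NEW RESULTS

**Problem 1.** The input is a set $\mathcal Y=\{y_1,\dots,y_N\}\subset\mathbb R^q$ and an integer $M$ with $1\le M\le N$. Among the subsets $\mathcal C\subseteq\mathcal Y$ of cardinality $M$, find one that minimizes

$$S(\mathcal C)=\sum_{y\in\mathcal C}\|y-\bar y(\mathcal C)\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2,\qquad\text{where}\quad \bar y(\mathcal C)=\frac1M\sum_{y\in\mathcal C}y.$$

We exclude the trivial input $\mathcal Y=\{0\}$. As in [1], running time counts operations on real numbers, including square roots.

Dolgushev and Kel'manov [4] gave a 2-approximation algorithm with running time $O(qN^2)$. By Theorem 2 of [1], for every $\varepsilon>0$ a $(1+\varepsilon)$-approximate solution can be found in time

$$O\Bigl(qN^2\bigl(\sqrt{2q/\varepsilon}+1\bigr)^{q}\Bigr).\tag{1.1}$$

The proof uses six lemmas, three of them quoted from earlier papers. It bounds the loss caused by an inexact center and guesses the point of the optimal cluster nearest to its centroid. It then shows that this point gives a 2-approximate solution, and derives from the value of that solution the size and the step of a grid around the point.

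Adaptive grids of this kind were used earlier for a related subset problem [5] and later for weighted versions of Problem 1 [6, 7]. Another route is Shenmaier's general construction of $O(N)$ candidate centers for fixed $q$ and $\varepsilon$ [8]. Testing these centers one by one again takes time quadratic in $N$.

Grids of directions are also a known tool. Baburin, Gimadi, Glebov, and Pyatkin [3] used one to maximize the length of a sum of $M$ vectors. That problem has the same optimal sets as Problem 1, but a small relative error in its objective need not give a small relative error in $S$. Nets in low-dimensional spaces are applied to constrained low-rank approximation in [9, 10], and the matrix view of clustering used below is standard (see [11]). The estimate in our Lemma 2 is an analogue of the rank-one case of the error bound for approximating the range of a matrix [12, Section 9], with the leading singular vector replaced by a vector determined by the optimal cluster. None of these results is used in the proofs below.

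We obtain the guarantee of [1] with a different algorithm. For $\varepsilon\le1$, its running time is

$$O\Bigl(qN\min\{q,N\}\bigl(\sqrt{2q/\varepsilon}+1\bigr)^{q-1}\Bigr),\tag{1.2}$$

which is within (1.1) for all $q$ and $N$. Its analysis keeps only one statement from [1], the bound for an inexact center, which is reproved in two lines as Lemma 1. The guessed point, the estimate of the optimum, the localization of the centroid, and the adaptive step are all replaced by Lemma 2. To our knowledge, this argument has not been applied to Problem 1 before.

## 2. GEOMETRIC BASIS OF THE ALGORITHM

Put $T=\sum_{y\in\mathcal Y}\|y\|^2$. Expanding the squares gives the well-known identity

$$S(\mathcal C)=T-M\|\bar y(\mathcal C)\|^2.\tag{2.1}$$

Fix an optimal solution $\mathcal C^*$, and write $c=\bar y(\mathcal C^*)$ and $S^*=S(\mathcal C^*)=T-M\|c\|^2$.

For $x\in\mathbb R^q$, let $\mathcal B(x)$ consist of the $M$ points $y\in\mathcal Y$ with the largest scalar products $\langle x,y\rangle$, ties being broken by index. This set does not change when $x$ is multiplied by a positive number.

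**Lemma 1** (cf. [1, Lemma 4]). *For every $x\in\mathbb R^q$,*

$$S(\mathcal B(x))\le S^*+M\|x-c\|^2.$$

**Proof.** The centroid $b$ of $\mathcal B(x)$ satisfies $\langle x,b\rangle\ge\langle x,c\rangle$, so

$$\|b\|^2\ge2\langle x,b\rangle-\|x\|^2\ge2\langle x,c\rangle-\|x\|^2=\|c\|^2-\|x-c\|^2.$$

Substitution in (2.1) proves Lemma 1.

Let $Y$ be the $q\times N$ matrix with columns $y_1,\dots,y_N$, and let $V\subseteq\mathbb R^N$ be the span of its rows. We have $c=Yv$, where $v_i=1/M$ if $y_i\in\mathcal C^*$ and $v_i=0$ otherwise. Let $a$ be the orthogonal projection of $v$ onto $V$. Since $v-a$ is orthogonal to every row of $Y$, and projection does not increase length,

$$Ya=c,\qquad \|a\|^2\le\|v\|^2=1/M.\tag{2.2}$$

**Lemma 2.** *If $a\ne0$ and a nonzero vector $w\in\mathbb R^N$ makes an angle $\theta<\pi/2$ with $a$, then*

$$S(\mathcal B(Yw))\le\frac{S^*}{\cos^2\theta}.$$

**Proof.** After multiplying $w$ by a positive number, we may assume that $w=a+d$, where $d\perp a$ and $\|d\|=\|a\|\tan\theta$. Apply Bessel's inequality to a row $r$ of $Y$ and the orthogonal vectors $d$ and $a$, and multiply it by $\|d\|^2$. This gives

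$$\langle r,d\rangle^2+\langle r,a\rangle^2\tan^2\theta\le\|r\|^2\|d\|^2,$$

which also holds trivially when $d=0$. The squared lengths of the rows add up to $T$. Summing over the rows and using (2.2), we obtain

$$\|Yd\|^2+\|c\|^2\tan^2\theta\le T\|d\|^2\le\frac TM\tan^2\theta.$$

Since $Yd=Yw-c$, it follows that

$$M\|Yw-c\|^2\le(T-M\|c\|^2)\tan^2\theta=S^*\tan^2\theta.$$

Lemma 1 now gives $S(\mathcal B(Yw))\le S^*(1+\tan^2\theta)=S^*/\cos^2\theta$. This proves Lemma 2.

## 3. FPTAS ALGORITHM

By Lemma 2, it is enough to approximate the direction of $a$ in the space $V$, whose dimension $k$ satisfies $1\le k\le\min\{q,N\}$. We do so by trying all nodes of a uniform grid on the surface of a cube in $V$.

**Algorithm $\mathcal A$**

*Input:* $\mathcal Y$, $M$, and $\varepsilon\in(0,1]$.

**Step 1.** Find an orthonormal basis $e_1,\dots,e_k$ of $V$ by applying the Gram–Schmidt process to the rows of $Y$.

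**Step 2.** Put $m=\lceil\sqrt{2q/\varepsilon}\,\rceil$. Divide each of the $2k$ facets of the cube $\{\sum_i t_ie_i:|t_i|\le1\}$ into $m^{k-1}$ cubic cells of side $2/m$. Let $\mathcal D$ be the set of the centers of these cells. (For $k=1$, this means $\mathcal D=\{e_1,-e_1\}$.)

**Step 3.** Among the sets $\mathcal B(Yw)$, $w\in\mathcal D$, return one with the least value of $S$.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, algorithm $\mathcal A$ returns a $(1+\varepsilon)$-approximate solution of Problem 1 within the time bound* (1.2).

**Proof.** If $a=0$, then $c=0$ and $S^*=T$, so every feasible set is optimal by (2.1).

Otherwise, let $u$ be the point at which the ray from the origin through $a$ meets the surface of the cube. Let $w\in\mathcal D$ be the center of a cell containing $u$. Then

$$\|u\|\ge1,\qquad\|w-u\|^2\le\frac{k-1}{m^2}\le\frac\varepsilon2<1.$$

Hence the angle $\theta$ between $w$ and $a$ is less than $\pi/2$, and $\sin^2\theta\le\|w-u\|^2/\|u\|^2\le\varepsilon/2$. By Lemma 2 and the assumption $\varepsilon\le1$,

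$$S(\mathcal B(Yw))\le\frac{S^*}{1-\varepsilon/2}\le(1+\varepsilon)S^*.$$

It remains to count operations. Step 1 takes $O(qNk)$ time. For one node $w$, computing $w$, $Yw$, $\mathcal B(Yw)$, and $S(\mathcal B(Yw))$ takes $O(qN)$ time, because the $M$ largest of $N$ numbers can be selected in $O(N)$ time [13]. There are $2km^{k-1}$ nodes, so the total is $O(qNkm^{k-1})$. The inequalities $k\le\min\{q,N\}$ and $m\le\sqrt{2q/\varepsilon}+1$ give (1.2). This proves Theorem 1.

For fixed $q$, the bound (1.2) is $O(N(1/\varepsilon)^{(q-1)/2})$, so algorithm $\mathcal A$ is an FPTAS.

**Remark 1.** The statement in [1] also allows $\varepsilon>1$, and in that range no grid is needed. Since $\sum_{y\in\mathcal C^*}\|y-c\|^2\le S^*$, some input point $y$ satisfies $M\|y-c\|^2\le S^*$. By Lemma 1, the best of the sets $\mathcal B(y)$, $y\in\mathcal Y$, has value at most $2S^*$, and it is found in $O(qN^2)$ time. This is the algorithm of [4]. Together with Theorem 1, it establishes the bound (1.1) for all $q$, $N$, and $\varepsilon>0$.

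**Remark 2.** The vectors $Yw$, $w\in\mathcal D$, do not depend on $M$. For each of them, sort $\mathcal Y$ by decreasing scalar product with $Yw$, and evaluate all $N$ initial segments by (2.1) using running sums. For fixed $q$ and $\varepsilon\le1$, this gives $(1+\varepsilon)$-approximate solutions for all $M$ at once in $O(N\log N\,(1/\varepsilon)^{(q-1)/2})$ time. The best of them is a $(1+\varepsilon)$-approximate solution of the version with free cluster sizes. For that version, the bound in [1] is $O(N^3(1/\varepsilon)^{q/2})$, and finding a cheaper scheme is posed there as a question.

## CONCLUSIONS

The approximation guarantee and the time bound of Kel'manov and Khandeev have been derived from two short lemmas. The main step is that a uniform grid of directions in the row space of the data matrix gives a relative error bound directly, so the algorithm needs no information about the optimal centroid or the optimal value. In fixed dimension, the resulting scheme is linear in the number of points, and it treats all cluster sizes together at the cost of a logarithmic factor.

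The proof depends on identity (2.1). We have not determined whether it can be adapted to the weighted problems of [6, 7].
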